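# Incentive Design for Adaptive Agents Who Choose Bundles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Kung, Parkes, Procaccia and Zhang showed that if an adaptive agent takes one action per round, then offering the whole budget on a target action induces it as early as any fully informed policy could. We determine how far this extends to agents who take $k$ actions per round. Actions come in finitely many types, with any number of each. A bundle is worth the sum of its members' adaptive values plus a fixed valuation of their types.

When actions are gross substitutes, paying only for the target achieves a waiting time within a factor $\rho\le k$ of optimal, where $\rho$ is the largest rank of a cocircuit through the target. Two lower bounds show that this factor is best possible for every such valuation and target. No online policy beats it, even with randomization, access to the current values, and any fixed multiple of the budget. If $\rho\ge2$, beating it by a constant with full information is NP-hard. When actions are not substitutes, some target admits no finite competitive ratio under a per-period budget.

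## 1. INTRODUCTION

People often learn about several options at once. A shop stocks ten products and revises its opinion of each as sales come in. A student takes four courses a term. A firm leases enough links to connect its offices. In each case an outside party may be willing to pay to have one particular option included.

Chen et al. [2] studied this problem for an agent who selects a single action in each round. Their policy OPT ("only provide to target") offers the entire budget on the target and nothing elsewhere. It needs no information about the agent, yet it minimizes the time until the target is selected. Under a per-period budget it also maximizes the number of selections.

These guarantees are exact, so the room for improvement lies in their scope. We ask which agents they extend to, and what replaces them when they fail.

They already fail for an agent who takes its two best actions. Let the per-period budget be 1 and let the target have value $-2$. One rival has value 1 forever. Two others have value $0.9$ for $P$ selections each and $-10$ afterwards. Under OPT the agent works through these two one at a time, which takes $2P$ rounds. Offering $0.2$ on each of them halves the wait. This example suggests that a better policy should exist. Our lower bounds show that in the worst case none does.

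**Our results.** We associate with each valuation and target an integer $\rho\le k$, the *width*. It equals 1 in the model of [2], and $k$ for an agent who may take any $k$ actions. For every gross substitutes valuation and every target we prove the following.

- OPT is $\rho$-competitive for inducing the target once, under a per-period or an across-period budget (Theorem 1).
- No online policy has a smaller ratio, even if it randomizes, sees the current values, and has any fixed multiple of the budget (Theorem 2).
- Over $R$ rounds with a per-period budget, OPT loses at most $(1-1/\rho)R$ selections of the target. This is asymptotically optimal among online policies (Theorem 3).
- If $\rho\ge2$, the offline problem is NP-hard to approximate within $\rho-\varepsilon$, again with any fixed multiple of the budget (Theorem 4).

Every other valuation has a target for which no online policy has a finite ratio under a per-period budget (Theorem 5). In all the lower bounds, the number of actions and the budget are part of the instance.

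**Related work.** The closest work is [2], whose optimality results for OPT correspond to the case $k=1$ of Theorems 1 and 3. Its lower bound concerns repeated selections under an across-period budget. Ours apply to the problems that OPT solves exactly when $k=1$. We know of no earlier bounds for the bundle version.

Later work on principal–agent bandits [10, 12] studies regret when the agent takes one action per round. Savas et al. [11] prove hardness of sequential incentive design when the agent's reward function is unknown. Balasubramanian et al. [1] steer combinatorial bandit algorithms and separate informed from uninformed attackers. Their attacker corrupts observations at sublinear total cost, whereas our principal only offers payments and faces arbitrary belief updates.

Several of our tools are borrowed. Gross substitutes is due to Kelso and Crawford [9], and for bundles of fixed size it corresponds to the valuated matroids of Dress and Wenzel [3]. Theorem 5 is a maximal-domain result in the spirit of Gul and Stacchetti [7]. Replacing a value by its running minimum is Weber's prevailing-charge idea [13], used in combinatorial settings by Gupta et al. [8]. Our reduction starts from a coloured variant of the chain scheduling problem that Du, Leung and Young [4] proved strongly NP-hard.

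## 2. THE BASIC MODEL

There are finitely many *types* and an unlimited supply of actions of each type, such as goods and their competing brands. A *bundle* is a set of $k$ actions. A fixed, publicly known *valuation* assigns to each bundle $S$ a number $u(S)\in\mathbb R\cup\{-\infty\}$ that depends only on how many actions of each type $S$ contains. The bundle is *feasible* if $u(S)$ is finite. We write $S+i$ and $S-i$ for adding and removing an action.

An *instance* consists of a finite set $K$ of actions, a target $g$ that lies in some feasible bundle within $K$, a budget $B$, and a sequence $v_i(0),v_i(1),\dots$ for each $i\in K$. Here $v_i(n)$ is the agent's value for $i$ after selecting it $n$ times. As in [2], these sequences are arbitrary and do not depend on payments.

For $w\in\mathbb R^K$, define the agent function
$$f(w)=\operatorname*{argmax}_{S\subseteq K,\ |S|=k}\Big[u(S)+\sum_{i\in S}w_i\Big].$$
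Ties are broken lexicographically by a fixed order on $K$, which in an instance puts $g$ first.

In each round the principal posts incentives $\Delta_i\ge0$. The agent selects $S=f(w)$, where $w_i$ is the current value of $i$ plus $\Delta_i$, and the principal pays $\sum_{i\in S}\Delta_i$. A *per-period* budget bounds each payment by $B$. An *across-period* budget bounds their sum by $B$.

We will often use the following fact.

> **(Stability)** Raising coordinates in $f(w)$ and lowering coordinates outside it leaves $f(w)$ unchanged.

It holds because no bundle gains more from such a change than $f(w)$ does.

**Definition 1.** *The valuation has* substitutes *if, for every $K$, every tie-breaking order and all $w'\le w$, each $i\in f(w)$ with $w'_i=w_i$ belongs to $f(w')$.*

For example, the greedy algorithm shows that $u$ has substitutes if it is zero on the bases of a matroid and $-\infty$ elsewhere.

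**Definition 2.** *For a set $A$ of $k-1$ actions such that $A+g$ is a feasible bundle, let $C(A)$ be the set of all actions $j\notin A$ for which $A+j$ is feasible. The* width *of the target is*
$$\rho=\max\{\,|S\cap C(A)|:\ A+g\text{ and }S\text{ are feasible bundles}\,\}.$$

The maximum ranges over the whole supply of actions, so $\rho$ depends only on $u$ and the type of $g$. The set $C(A)$ consists of the target and the actions that could take its place. The width counts how many of them can be selected together. In matroid language, it is the largest rank of a cocircuit containing $g$.

An agent who takes one action from each of $k$ types has $\rho=1$. An agent who takes $k$ actions of distinct types out of $n$ types has $\rho=\min(k,n-k+1)$.

Let $W_m$ be the number of rounds that precede the $m$-th selection of $g$. Let $W_m^*$ be its minimum over all policies that respect the budget.

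**Problem 1 (Induce-Once).** *Minimize $W_1$.*

**Problem 2 (Induce-Multi).** *Given $R$, maximize the number of selections of $g$ in the first $R$ rounds.*

**The online model.** An online policy knows $u$, $K$, $g$ and $B$, and observes the selected bundles. It is *$\alpha$-competitive* for Induce-Once if $\mathbb E[W_1]\le\alpha W_1^*$ on every instance. The instance is fixed before the policy's coins are tossed. A *sighted* policy also observes the current values.

## 3. SUBSTITUTES

Throughout this section, $u$ has substitutes.

### 3.1 Induce once

OPT posts $\Delta_g=B$ and no other incentive. Under an across-period budget it stops after its first payment.

The Threshold Lemma of [2] rests on the fact that a rival is left alone once its value is low enough. With bundles, such a rival may still be needed to fill a slot, and its value may then rise again. Our first lemma shows that these rises do not affect the agent's choices.

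**Lemma 1.** *Under OPT, let $w(t)$ be the vector of values plus incentives in round $t$, and let $\underline w_i(t)=\min_{t'\le t}w_i(t')$. Then $f(w(t))=f(\underline w(t))$, and this bundle contains every $i$ with $w_i(t)>\underline w_i(t)$.*

**Proof.** The claim is trivial for $t=1$. Assume it for $t$, and suppose $w_i(t+1)>\underline w_i(t+1)$. Then $\underline w_i(t+1)=\underline w_i(t)$. Moreover, $i$ was selected in round $t$. Otherwise $w_i(t)=w_i(t+1)>\underline w_i(t)$, contrary to the hypothesis.

Since $\underline w(t+1)\le\underline w(t)$, substitutes gives $i\in f(\underline w(t+1))$. Thus $w(t+1)$ exceeds $\underline w(t+1)$ only on members of $f(\underline w(t+1))$, and stability completes the induction. □

**Theorem 1.** *Under a per-period budget, OPT satisfies $W_m\le\rho W_m^*$ for every $m$. Under an across-period budget, it satisfies $W_1\le\rho W_1^*$.*

**Proof.** Assume $W_m^*<\infty$ and fix an optimal policy. Let $\ell\in\{0,\dots,m-1\}$ minimize $v_g(\ell)$. Let $A+g$ be the bundle in which the optimal policy obtains its $(\ell+1)$-st selection of $g$, and let $n_j$ be the number of earlier selections of $j$. Put $C=(C(A)\cap K)-g$, and for $j\in C$ define the threshold
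$$T_j=u(A+g)+v_g(\ell)+B-u(A+j).$$
The agent chose $A+g$ over $A+j$ with $\Delta_g\le B$ and $\Delta_j\ge0$. Hence $v_j(n_j)\le T_j$.

Consider a round $t$ in which OPT misses $g$, having obtained fewer than $m$ selections of it. We claim that the agent selects some $j\in C$ that it has so far selected fewer than $n_j$ times.

Suppose not. Then every selected $j\in C$ has $\underline w_j(t)\le T_j$. Obtain $z$ from $\underline w(t)$ by replacing each coordinate $j\in C$ with $\min(\underline w_j(t),T_j)$. Only unselected actions are lowered, so $g\notin f(z)$ by Lemma 1 and stability.

Now raise the coordinates of $z$ in $A$ until every best bundle contains $A$. Since $z_g\ge v_g(\ell)+B$ and $z_j\le T_j$ for all $j\in C$, the agent then chooses $A+g$. By substitutes, $g$ remains selected when these coordinates are lowered again. So $g\in f(z)$, a contradiction.

OPT therefore misses $g$ at most $\sum_{j\in C}n_j$ times before its $m$-th selection, and
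$$W_m\le m-1+\sum_{j\in C}n_j.$$
The right side is at most the number of selections from $C(A)$ in the first $W_m^*$ rounds of the optimal policy. Each round contributes at most $\rho$ of these. □

The next theorem shows that paying for rivals cannot improve this guarantee.

**Theorem 2.** *Fix a target, either budget model, $m\ge1$, $\beta\ge1$ and $\varepsilon>0$. For every randomized sighted policy with budget $\beta B$, there are instances with arbitrarily large finite $W_m^*$ on which $\mathbb E[W_m]\ge(\rho-\varepsilon)W_m^*$. Here $W^*_m$ refers to budget $B$.*

Multiplying $u$, the values, the incentives and $B$ by one positive constant changes nothing. We may therefore assume that any two finite values of $u$ differ by less than $\eta$, for an $\eta\in(0,1]$ of our choice. Say that a bundle *fills* $X\subseteq K$ if it contains as many members of $X$ as any feasible bundle within $K$ does.

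**Lemma 2 (Gap Lemma).**

*(a) If $w_i\ge w_j+\eta$ for all $i\in X$ and $j\notin X$, then $f(w)$ fills $X$.*

*(b) If every current value in $X$ exceeds every other current value by at least $G$, and the payment is at most $G-\eta$, then the selected bundle fills $X$.*

**Proof.** (a) Obtain $w^+$ by adding a large constant to the coordinates in $X$, so that $S^+=f(w^+)$ fills $X$. Let $S=f(w)$. Substitutes gives $S^+\setminus X\subseteq S$. All bundles have the same size, so raising $X$ is equivalent to lowering its complement. Hence substitutes also gives $S\cap X\subseteq S^+$.

Thus $S^+$ arises from $S$ by replacing some actions outside $X$ with equally many inside $X$. If any are replaced, the sum of the coordinates of $w$ grows by at least $\eta$, while $u$ falls by less than $\eta$. This contradicts the choice of $S$, so $S=S^+$.

(b) By stability we may remove the incentives on unselected actions. Each remaining incentive is at most $G-\eta$, so (a) applies. □

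**The ladder.** Choose $A$ and $S$ attaining the width. We may assume $g\notin S$, by replacing $g$ in $S$ with a fresh action of its type. Let $I=S\cap C(A)$, so $|I|=\rho$. Then
$$\text{every nonempty }I'\subseteq I\text{ lies in a feasible bundle within }A\cup I'.\tag{1}$$
To see this, take values on $A\cup S$ for which $S$ is chosen, and lower those in $S\setminus(A\cup I')$ by a large amount. By substitutes, $I'$ stays selected. The lowered actions all drop out, because $A+e$ is feasible for $e\in I'$.

Let $P$ be a large integer, and set
$$s=\lceil12\beta\rho\rceil,\qquad r=4s,\qquad D=\rho r,\qquad \sigma=D+s+1,\qquad H=2s^2.$$
The budget is $B=2\rho$ in the per-period model and $B=3\rho r$ in the across-period model. The actions are as follows.

| Action | Value after $n$ selections |
|---|---|
| *anchor* (member of $A$) | $0$ for $n\le D$, then $H$ |
| *climber* (member of $I$) | $n-r$ for $n<r$; $1$ for $r\le n<r+P$; then $-2H$ |
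| *decoy* (same type as a climber) | $-r$ for $n=0$, then $-2H$ |
| target | $-H$ for $n=0$, then $5H$ |

An action whose value has become $-2H$ is *retired*. An informed principal can lift all the climbers past the anchors and then retire them in parallel. If the climbers are not found quickly, the anchors rise to $H$ and leave only one slot free.

Call a round *expensive* if its payment is at least $s$, and *cheap* otherwise. With budget $\beta B$, in either model, at most $s$ rounds are expensive and no payment exceeds $s^2\le H-r-1$.

In all our ladder instances, the values of rivals lie in $\{-2H\}\cup[-r,1]\cup\{H,2H,3H,4H\}$. Let $X_\theta$ be the set of actions with current value at least $\theta$. Lemma 2(b) shows that under budget $\beta B$, in every round up to and including the first selection of $g$,
$$\text{the selected bundle fills }X_\theta\text{ for each }\theta\in\{-r,H,2H,3H,4H\}.\tag{2}$$
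It also shows that once $g$ has been selected, it is selected in every later round.

**Lemma 3.**

*(a) Suppose the anchors, the climbers, the target and $d$ decoys are at the start of the sequences above, and all other actions are retired. Then $g$ can be induced after at most $D+P+d$ rounds of waiting, paying at most $2\rho$ per round and $2\rho r$ in total.*

*(b) Under budget $\beta B$, the target is not selected before all climbers retire. Suppose also that at some time all anchors have reached value $H$, no climber has more than $r$ selections, and from then until $g$ is selected $X_H$ lies in a feasible bundle. Then $W_1\ge\rho P$.*

**Proof.** (a) For $\rho(r-1)$ rounds, offer $1+\eta$ on a climber $e$ of lowest value. The climbers' values differ by at most 1, and $e$ has value at most $-2$. Including incentives, every member of $A+e$ therefore exceeds every other action by at least $\eta$. By Lemma 2(a), the agent selects $A+e$.

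Now all climbers have value $-1$ and all anchors still have value 0. For one round, offer $1+\eta$ on each climber. By (1) and Lemma 2(a), applied to $I$ and to $A\cup I$, the selected bundle consists of $I$ and some anchors.

Offer nothing further. By stability, the same bundle is selected for $P$ more rounds, after which all climbers retire. By Lemma 2(a), the agent then selects $A$ and one decoy per round until no decoy remains, and then selects $A+g$. The stated bounds follow.

(b) While some climber $e$ is unretired, $X_{-r}$ contains the feasible bundle $A+e$ and excludes $g$. By (2), $g$ is not selected. Under the additional hypotheses, (2) forces all $k-1$ anchors into every bundle, so at most one climber is selected per round. Each of the $\rho$ climbers still needs at least $P$ selections. □

**Proof of Theorem 2.** Place each climber uniformly at random in its own group of $N$ actions of its type, and make the other $N-1$ decoys. By Lemma 3,
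$$P\le W_m^*\le D+P+\rho N+m-1.$$

Fix the policy's coins and run it on the instance in which all $\rho N$ of these actions are decoys. At most $k\sigma$ actions are selected in the first $\sigma$ rounds. The run on the true instance is identical until a climber is selected. Hence, with probability at least $1-k\sigma/N$, no climber is selected in the first $\sigma$ rounds.

In that event, the anchors exceed all other actions by at least $r$ throughout these rounds. By Lemma 2(b), every cheap round among them selects all the anchors. There are at least $\sigma-s=D+1$ such rounds, so all anchors reach value $H$. Lemma 3(b) applies with $X_H=A$, and
$$\Pr[W_1\ge\rho P]\ge1-k\sigma/N.\tag{3}$$
By averaging, (3) holds for some fixed placement of the climbers. Taking first $N$ and then $P$ large proves the theorem. □

### 3.2 Induce multiple times

For $k=1$, OPT solves Induce-Multi exactly under a per-period budget. The width also determines how much is lost for general $k$.

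**Theorem 3.** *Under a per-period budget, OPT obtains at most $(1-1/\rho)R$ fewer selections than the offline optimum. Conversely, fix $\beta\ge1$ and $\varepsilon>0$, and let $R$ be sufficiently large. For every randomized sighted policy with budget $\beta B$, there is an instance on which it obtains at most $\varepsilon R$ selections in expectation, while the offline optimum with budget $B$ obtains at least $(1-1/\rho-\varepsilon)R$.*

**Proof.** If OPT obtains $m$ selections, then its $W_{m+1}$ is at least $R$. Theorem 1 gives $W^*_{m+1}\ge R/\rho$. Every policy therefore obtains at most $m$ selections in the first $\lceil R/\rho\rceil$ rounds, and at most $m+(1-1/\rho)R$ in all.

For the converse, use the instance from Theorem 2 with $N=\lceil k\sigma/\varepsilon\rceil$ and $P=\lceil R/\rho\rceil$. By (3), the policy obtains no selection with probability at least $1-\varepsilon$. The offline optimum obtains at least $R-(D+P+\rho N)$. □

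In particular, with a per-period budget, the best competitive ratio for Induce-Multi is 1 when $\rho=1$ and is unbounded when $\rho\ge2$.

### 3.3 Offline problem

Theorem 2 relies on hiding the climbers. We now reveal the whole instance, giving each value sequence as a finite list whose last entry repeats. The same factor reappears for computational reasons.

**Theorem 4.** *Fix a rational valuation with substitutes, a target of width $\rho\ge2$, either budget model, $\beta\ge1$ and $\varepsilon\in(0,1)$. Given an instance and an integer $T$, it is NP-hard to distinguish the following cases:*

- *some policy with budget $B$ has $W_1\le T$;*
- *every policy with budget $\beta B$ has $W_1>(\rho-\varepsilon)T$.*

Thus, unless P = NP, a fully informed polynomial-time principal has no better approximation ratio than OPT.

The reduction places a scheduling problem in front of the ladder. Its input consists of chains of jobs with positive integer lengths, written in unary, of total length $2Z$. Each chain has one of three colours. A *perfect schedule* runs the jobs without preemption on two machines, keeps both busy throughout $[0,Z]$, and starts each job only after its predecessor in the chain has finished.

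**Lemma 4.** *It is NP-hard to distinguish inputs that have a perfect schedule in which simultaneous jobs always differ in colour from inputs that have no perfect schedule.*

Two slots of the bundle act as the machines. A perfect schedule frees both at the same moment. Otherwise one is freed well before the other, and the agent spends the interval selecting anchors until they reach value $H$. The proofs of Lemma 4 and Theorem 4 are in the appendix.

## 4. COMPLEMENTS

We now show that the substitutes assumption cannot be weakened, whichever online policy is used.

**Theorem 5.** *If $u$ does not have substitutes, then there is a target for which no randomized sighted policy has a finite competitive ratio for Induce-Once under a per-period budget.*

**Proof.** Take a violation of Definition 1 on a set $K_0$. By changing one coordinate at a time, we may assume that $w'$ is obtained from $w$ by lowering a single coordinate $j$, and that some $g\ne j$ lies in $S=f(w)$ but not in $S'=f(w')$. This $g$ will be the target. Stability implies $j\in S$ and $j\notin S'$.

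After a small common perturbation of $w$ and $w'$ that imitates the tie-breaking order, $S$ and $S'$ are the unique best bundles. Add to $K_0$ an action $g'$ of the same type as $g$, with a value so low that this remains true.

For $x,y\in\{0,1\}$, let $V_{xy}$ be the maximum of $u(E)+\sum_{i\in E\setminus\{g,j\}}w_i$ over bundles $E\subseteq K_0$ that contain $g$ exactly when $x=1$ and contain $j$ exactly when $y=1$. The bundles $S$, $S'$ and $S-g+g'$ show that $V_{11}$, $V_{00}$ and $V_{01}$ are finite. The unique optimality of $S$ and $S'$ gives
$$V_{11}+w_g>V_{01},\qquad V_{10}+w_g<V_{00}.\tag{4}$$

Put
$$\Lambda=\max_{E\text{ feasible}}|u(E)|+\sum_{i\in K_0}|w_i|,\qquad Y=2\Lambda+1,\qquad B=2Y.$$
Note that $V_{00},V_{01}\ge-\Lambda$.

Replace $j$ with $N$ copies of its type, each of value $-Y$. One uniformly random copy $j^*$ takes value $Y$ after its first selection. All other values are constant. The target has value $w_g-B$, and each remaining $i\in K_0$ has value $w_i$.

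While $j^*$ has not yet been selected, every bundle containing $g$ is worth less than $V_{00}-B$. If the bundle contains no copy of $j$, this follows from (4). Otherwise it is worth at most $\Lambda-Y-B<V_{00}-B$. So no payment of at most $B$ induces $g$ at this stage.

The copies are indistinguishable until $j^*$ is selected. As in Theorem 2, this happens within $t$ rounds with probability at most $kt/N$. Hence $\mathbb E[W_1]\ge\frac12\lfloor N/(2k)\rfloor$ for some fixed choice of $j^*$.

An informed principal first offers $B$ on $j^*$. Some bundle containing $j^*$ is then worth at least $V_{01}+Y>\Lambda$, while every bundle without it is worth at most $\Lambda$. So $j^*$ is selected.

In the second round the principal offers $B$ on $g$. Some bundle containing $g$ is now worth $V_{11}+w_g+Y$. A bundle without $g$ is worth at most $V_{01}+Y$ if $j^*$ is its only copy of $j$, and at most $\Lambda<V_{01}+Y$ otherwise. By (4), $g$ is selected. Thus $W_1^*=1$, and $N$ is arbitrary. □

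## 5. DISCUSSION

Table 1 collects the results for a per-period budget. Its first two rows of Induce-Once results also hold for an across-period budget.

| | Induce-Once, online ratio | Induce-Once, polynomial-time ratio | Induce-Multi, online loss |
|---|---|---|---|
| Substitutes, $\rho=1$ | 1 | 1 | 0 |
| Substitutes, $\rho\ge2$ | $\rho$ | $\rho$, unless P = NP | $(1-1/\rho-o(1))R$ |
| Not substitutes | unbounded for some target | not studied | not studied |

*Table 1: Best possible guarantees. OPT attains all those in the first two rows.*

The optimality of OPT in [2] combines two properties that separate for bundles. Among substitutes valuations, OPT matches the informed optimum on every instance only when the width is one. But it remains a best policy in the worst case throughout this class, against both online and polynomial-time competitors.

Several questions remain. Our lower bounds use values that rise with use, and better policies may exist when values only fall. The online bounds use many actions, so the dependence on $|K|$ is open. Finally, Theorem 5 compares equal per-period budgets. We do not know which complementarities a larger budget can overcome.

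## 6. REFERENCES

[1] R. Balasubramanian, J. Li, P. Tadepalli, H. Wang, Q. Wu, and H. Zhao. Adversarial attacks on combinatorial multi-armed bandits. In *ICML*, 2024.

[2] Y. Chen, J. Kung, D. C. Parkes, A. D. Procaccia, and H. Zhang. Incentive design for adaptive agents. In *AAMAS*, pages 627–634, 2011.

[3] A. Dress and W. Wenzel. Valuated matroids. *Advances in Mathematics*, 93, 1992.

[4] J. Du, J. Y.-T. Leung, and G. H. Young. Scheduling chain-structured tasks to minimize makespan and mean flow time. *Information and Computation*, 92, 1991.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] M. R. Garey, D. S. Johnson, and R. Sethi. The complexity of flowshop and jobshop scheduling. *Mathematics of Operations Research*, 1, 1976.

[7] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87, 1999.

[8] A. Gupta, H. Jiang, Z. Scully, and S. Singla. The Markovian price of information. In *IPCO*, 2019.

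[9] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50, 1982.

[10] J. Liu and L. J. Ratliff. Principal-agent bandit games with self-interested and exploratory learning agents. arXiv:2412.16318, 2024.

[11] Y. Savas, V. Gupta, and U. Topcu. On the complexity of sequential incentive design. arXiv:2007.08548, 2020.

[12] A. Scheid, D. Tiapkin, E. Boursier, A. Capitaine, E. M. El Mhamdi, E. Moulines, M. I. Jordan, and A. Durmus. Incentivized learning in principal-agent bandit games. arXiv:2403.03811, 2024.

[13] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 4

Hardness without colours is due to [4]. We give a full proof because we need the colour condition. Separating triples by marker jobs is a standard device in shop scheduling reductions [6].

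The input to 3-Partition consists of integers $d_1,\dots,d_{3h}\in(Q/4,Q/2)$ with sum $hQ$, where $h\ge2$. Deciding whether they can be split into $h$ groups of sum $Q$ is NP-complete even for unary input [5].

Let $M=hQ$, $p=h(M+1)$, $q=p-1$ and $Z=pq$. Create the following chains.

- **Colour 1:** one chain $L_1,\mu_1,L_2,\dots,\mu_{h-1},L_h$. Each *marker* $\mu_j$ has length $p$. Jobs $L_1$ and $L_h$ have length $Mq$, and the other $L_j$ have length $(M-1)q$.
- **Colour 2:** $3h$ single jobs, the *items*, of lengths $phd_i$.
- **Colour 3:** $h-1$ single jobs, the *fillers*, of length $2q$.

The items and markers have lengths divisible by $p$ and total length $pq$. The other jobs have lengths divisible by $q$ and total length $pq$.

We first describe a reference placement of all jobs except the items. Put $y_j=j(M+1)$. On machine 2, alternate the jobs $L_j$ with the fillers, so that filler $j$ occupies $[(y_j-1)q,(y_j+1)q]$. On machine 1, run $\mu_j$ during $[(y_j-1)p,\,y_jp]$. Since $y_j\le q$ for $j<h$, this interval lies within that of filler $j$, so the chain order is respected.

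Machine 1 is left with $h$ gaps of length $Mp=phQ$. If a 3-partition exists, the items fill these gaps exactly. Simultaneous jobs then always differ in colour.

Conversely, take any perfect schedule. The load of a machine is $xp+yq=pq$, where $xp$ is contributed by items and markers and $0\le x\le q$. As $p$ and $q$ are coprime, $x\in\{0,q\}$. Hence one machine runs exactly the items and markers.

The colour 1 chain has total length $Z-(2q-p)(h-1)>Z-hp$. In any two placements of this chain in $[0,Z]$, the start times of $\mu_j$ therefore differ by less than $hp$. The reference start time is $(hjQ+j-1)p$. If the numbers $d_i$ of the items preceding $\mu_j$ sum to $\Sigma_j$, the actual start time is $(h\Sigma_j+j-1)p$. Thus $\Sigma_j=jQ$ for every $j$, which yields a 3-partition. □

### A.2 Proof of Theorem 4

Take an input from Lemma 4 and multiply all lengths by $\sigma$. We continue to write $2Z$ for the total length. Set
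$$\eta=\frac1{2Z},\qquad P=\lceil\rho(3Z+D)/\varepsilon\rceil,\qquad T=3Z+D+P.$$
Then $\rho P>(\rho-\varepsilon)T$.

Choose distinct $b,c\in I$. By (1), there is an $a\in A$ such that $A_0+b+c$ is feasible, where $A_0=A-a$. So $A_0$ forms a feasible bundle with any two of $a,b,c$. Identify the three colours with $a,b,c$.

The instance is the ladder without decoys, with three changes.

- The sequence of each anchor in $A_0$ is preceded by $3Z$ entries equal to $4H$.
- Each chain becomes a new *chain action* whose type is that of its colour. One selection performs one unit of the chain's work. Its value is $3H$ when it is about to start a job, $4H$ when it is partway through a job, and $-2H$ when the chain is finished.
- Two new *closers* $b',c'$ have the types and colours of $b,c$. Each has value $2H$ initially, $4H$ after $1,\dots,2Z-1$ selections, and $-2H$ afterwards.

Any two new actions of different colours form a feasible bundle with $A_0$. The instance, including the rescaling that achieves $\eta$, can be written down in polynomial time.

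**Completeness.** Suppose there is a perfect schedule in which simultaneous jobs differ in colour. In each of the first $Z$ rounds, offer $\eta$ on each of the two scheduled chain actions. Every chain that is partway through a job is one of these two. So these two actions and $A_0$ exceed all others by at least $\eta$, and Lemma 2(a) shows that they are selected. The total payment is 1.

In the next $2Z$ rounds the agent selects $A_0+b'+c'$ without payment. The state is then as in Lemma 3(a) with $d=0$. Hence $W_1\le T$, within either budget.

**Soundness.** Suppose there is no perfect schedule, and consider any policy with budget $\beta B$. We follow its run in four steps.

*Step 1: two chains run together for at most $Z-\sigma$ rounds.* In round 1 we have $X_{4H}=A_0$. In each later round, by induction, $X_{4H}$ lies within the previous round's bundle. By (2), all of $X_{4H}$ is therefore selected in every round. So $A_0$ is selected in rounds $1,\dots,3Z$, and no job or closer is interrupted.

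Let $t_0\ge0$ be the largest integer such that each of the first $t_0$ rounds selects two chain actions. If $t_0=Z$, these rounds form a perfect schedule, so $t_0<Z$. Jobs are uninterrupted and their lengths are multiples of $\sigma$, so $t_0$ is a multiple of $\sigma$. Hence $t_0\le Z-\sigma$.

*Step 2: one closer starts early.* In round $t_0+1$, fewer than two chain actions are selected. By (2) for $X_{3H}$, all unfinished chains have the same colour. Some closer has a different colour. By (2) for $X_{3H}$ and $X_{2H}$, the selected bundle therefore consists of $A_0$, one chain action and one closer $e$.

This closer runs through round $t_0+2Z$. All unfinished chain actions have the same type, so each forms a feasible bundle with $A_0+e$. By (2), the remaining slot goes to chain actions until their $2Z-2t_0$ remaining units of work are done. This happens in round $t_1=2Z-t_0\le t_0+2Z$.

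*Step 3: the other closer finishes late.* After round $t_1$, the set $X_{2H}$ lies within the feasible bundle $A_0+b'+c'$. The other closer $e'$ therefore runs from round $t_1+1$ through round
$$t_1+2Z=4Z-t_0\ge3Z+\sigma.$$
We have now accounted for every slot through round $t_0+2Z$, and no climber has been selected.

*Step 4: the anchors reach $H$.* During rounds $t_0+2Z+1,\dots,3Z+\sigma$, the closer $e'$ is the only unretired new action. The bundle $A+e'$ is feasible, and its members have nonnegative values.

We claim that every cheap round in this range selects $A+e'$. By induction, climbers have been selected only in expensive rounds, so their values are at most $s-r=-3s$. The claim follows from Lemma 2(b).

At least $\sigma-s=D+1$ of the rounds $3Z+1,\dots,3Z+\sigma$ are cheap. After them, every anchor has value $H$ and each climber has at most $s$ selections. From then until $g$ is selected, $X_H\subseteq A+e'$. Lemma 3(b) gives $W_1\ge\rho P>(\rho-\varepsilon)T$. □
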